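# GRAPH RECOVERY IN GAUSSIAN CONDITIONAL RANDOM FIELDS UNDER BOUNDED HIDDEN CONFOUNDING

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian conditional random field describes the graph among $p$ outcomes after adjustment for covariates. We show that this graph can be learned when relevant covariates are missing, without low-rank or incoherence conditions. The missing covariates may be arbitrary in number and may depend on the $q$ observed ones, provided their direct effect on each outcome is at most $M$. Given $M$, and bounds on the column $\ell_1$-norms of the parameters and on the second moments of the data, a polynomial-time estimator recovers any graph with edges of size at least $\kappa$ from $O(\log(p+q))$ samples. Its dependence on $\kappa$ is optimal when $\kappa\to0$, $p\ge1/\kappa$, $q$ is polynomial in $p$, and the diagonal precisions are scaled to be at most one. If $2M^2/\kappa$ has a limit strictly between the squared largest zeros of the Hermite polynomials of degrees $r$ and $r+1$, the optimal sample size is of order $\kappa^{-2r}\log p$. If $M^2/\kappa\to\infty$, it is $\kappa^{-(1+o(1))M^2/\kappa}\log p$. The neighbors of one outcome can be recovered, at a provably higher cost, when only the effect on that outcome is bounded. For independent and identically distributed samples with bounded moments of order $4K$, and hidden effects taking at most $K$ values on each pair of outcomes, the optimal order is $\kappa^{-2K}\log p$.

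*Key words and phrases:* Deconvolution, Gaussian conditional random field, graphical models, hidden confounding, minimax sample size.

## 1. Introduction

The edges of a Gaussian graphical model are meant to represent direct relationships among outcomes $Y=(Y^{(1)},\ldots,Y^{(p)})$. A covariate that acts on two outcomes can create an edge between them, or cancel one. The Gaussian conditional random field (GCRF) addresses this problem by conditioning on covariates $X\in\mathbb R^q$, whose own distribution is left unspecified (Sohn and Kim (2012); Wytock and Kolter (2013); Yuan and Zhang (2014)). Gan, Narisetty and Liang (2022) prove that a spike and slab Lasso posterior for this model has a mode with the correct graph, without mutual incoherence. They stress that the model allows any covariate distribution, including discrete ones.

These guarantees require all relevant covariates to be recorded and to act linearly. In a gene expression study, however, many regulators, genotypes, and batch effects go unrecorded. The standard remedy assumes that the hidden variables are few, and that each affects many outcomes (Chandrasekaran, Parrilo and Willsky (2012); Frot, Jostins and McVean (2019)). This excludes the most direct kind of confounding, in which a hidden variable acts on just two outcomes. At the level of second moments, such a variable cannot be told apart from an edge.

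In this paper, we show that a GCRF does not need its covariates to be observed. It is enough that their direct effects are bounded. Every sample may have its own unknown effect on every outcome, so there are as many nuisance parameters as outcome measurements. Our finite-sample results assume exact conditional normality, diagonal precisions at most one, and known bounds on the hidden effects, the column $\ell_1$-norms of the parameters, and the second moments of the data. We obtain the following results.

1. A row of the precision matrix is identified if the hidden effect on that one outcome is restricted to have no Gaussian factor. An entry is never identified if the effects on both of its endpoints are unrestricted (Proposition 1).
2. If all hidden effects are bounded by $M$, the graph can be recovered in polynomial time from a number of samples logarithmic in $p+q$ (Theorem 1). No restricted isometry, incoherence, or rank condition is used.
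3. For edges of size $\kappa\to0$, with $p\ge1/\kappa$ and $q$ polynomial in $p$, the estimator attains the optimal exponent of $1/\kappa$, except possibly at a discrete set of values of $M^2/\kappa$ where that exponent jumps (Theorem 2 and Corollary 1).
4. If only the effect on one outcome is bounded, its neighbors can still be recovered in polynomial time. The cost is then exponential in $M^2/\kappa^2$, with upper and lower bounds that differ by a logarithmic factor in the exponent (Theorem 3).
5. If the hidden effects on each pair of outcomes take at most $K$ values, the optimal exponent is $2K$ for every fixed $M>0$. This result assumes independent and identically distributed (i.i.d.) samples with bounded moments of order $4K$ (Theorem 4).

Section 2 gives the model and the estimator, and Section 3 states the results. All proofs appear in the Supplementary Material, which follows the main text.

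## 2. Gaussian Conditional Random Fields with Hidden Covariates

### 2.1. Model formulation

Let $p\ge2$ and $q\ge0$. We consider the conditional density

$$p(Y\mid X,h)\propto\exp\Big\{-\frac12Y^T\Lambda Y-X^T\Theta Y+h^TY\Big\},\tag{2.1}$$

where $\Lambda$ is positive definite, $\Theta\in\mathbb R^{q\times p}$, and the *hidden field* $h\in\mathbb R^p$ is unobserved. With $\Sigma=\Lambda^{-1}$, this says that $Y\mid X,h\sim N(\Sigma(h-\Theta^TX),\Sigma)$.

The usual GCRF has $h=0$. Omitted covariates $H$ with coefficient matrix $\Gamma$ give $h=-\Gamma^TH$. A nonlinear effect of $X$ can also be placed in $h$. In every case, $\Lambda_{jk}=0$ if and only if $Y^{(j)}$ and $Y^{(k)}$ are independent given $X$, $h$, and the other outcomes.

We observe $(X_i,Y_i)_{i=1}^n$. Let $\mathcal F_i$ be generated by $(X_t,h_t,Y_t)_{t\le i}$. We assume that $Y_i$ follows (2.1) given $\mathcal F_{i-1}$, $X_i$, and $h_i$. Thus $h_i$ may be deterministic, random, or chosen by an adversary who sees $X_i$ and the past.

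Our target is $\Lambda$. We treat $\Theta$ as a nuisance parameter, because for bounded $X$ any change in $\Theta$ can be absorbed by a bounded change in $h$. Two lines of earlier work are close to this problem.

#### 2.1.1. Low-rank plus sparse models

Chandrasekaran, Parrilo and Willsky (2012) decompose the marginal precision matrix into a sparse part and a low-rank part, and Frot, Jostins and McVean (2019) extend this decomposition to the GCRF. Their guarantees need the low-rank part to be incoherent, and need a sample size at least of order $p$. In our setting, the covariance of $h$ may have full rank, and may have the same sparsity pattern as $\Lambda$. In exchange, we restrict the range of $h$, so neither set of assumptions contains the other.

#### 2.1.2. Deconvolution with an unknown Gaussian variance

Butucea and Matias (2005) estimate a scalar noise level in a convolution model. Kotekal (2024) shows that the variance of normal observations with arbitrary bounded means has minimax error of order $\log\log n/\log n$. For finite normal mixtures with a common unknown variance, see Lindsay (1989) and Wu and Yang (2020). The closest high-dimensional work is that of Belomestny, Trabs and Tsybakov (2019). They estimate a sparse *covariance* matrix under additive noise whose characteristic function decays more slowly than a Gaussian one.

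These results place their conditions on the shift in the mean. In (2.1), the shift is $\Sigma(h-\Theta^TX)$, which need not satisfy them. The term involving $X$ can be unbounded, and regression on $X$ does not remove it when $h$ is correlated with $X$. In the setting of Theorem 3, $\Sigma$ is not even identified. What has a bounded mean is an *unknown* linear combination of $Y$ and $X$, and least squares estimates that combination inconsistently. Finding it efficiently is the main difficulty.

### 2.2. Identifiability

Call a real random variable *Gaussian-free* if its law is not the convolution of a probability law with a nondegenerate normal law. Bounded variables and discrete variables are Gaussian-free. The use of normal factors in identification goes back to Reiersøl (1950). Let $e_j$ denote the $j$th coordinate vector.

**Proposition 1.**

*(i) Suppose two models of the form (2.1), with precision matrices $\Lambda$ and $\Lambda'$, give the same law of $(X,Y)$. If $h^{(j)}$ is Gaussian-free in both, then $\Lambda e_j=\Lambda'e_j$.*

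*(ii) For any model, any $j\ne k$, and any real $t$, there is a model with the same law of $(X,Y)$ and with $\Lambda'_{jk}=\Lambda_{jk}+t$, whose hidden field differs only in coordinates $j$ and $k$.*

### 2.3. Proposed estimator

Let $\mathcal U$ consist of the $p^2$ vectors $e_j$ and $(e_j\pm e_k)/2$, for $j<k$. Put $\lambda_u=u^T\Lambda u$, so that

$$\Lambda_{jj}=\lambda_{e_j},\qquad \Lambda_{jk}=\lambda_{(e_j+e_k)/2}-\lambda_{(e_j-e_k)/2}.\tag{2.2}$$

We estimate each $\lambda_u$ through a regression, in the spirit of Meinshausen and Bühlmann (2006) and Ren et al. (2015). For $u=e_j$, set $R=Y^{(j)}$ and $W=(Y^{-(j)},X)$. For $u=(e_j\pm e_k)/2$, set

$$R=Y^{(j)}\pm Y^{(k)},\qquad W=\big((Y^{(j)}\mp Y^{(k)})/2,\ Y^{-(j,k)},\ X\big).$$

Lemma 1 below gives a vector $b_u$ and standard normal errors $\varepsilon_i$ such that

$$\lambda_uR_i+b_u^TW_i=u^Th_i+\sqrt{\lambda_u}\,\varepsilon_i.\tag{2.3}$$

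Now take a candidate $\lambda$, and remove a Gaussian component of variance $\lambda$ from $\lambda R+b^TW$. If $\lambda=\lambda_u$, the remainder is bounded for a suitable $b$. If $\lambda>\lambda_u$, the remainder has a Gaussian factor for every $b$. Our estimator tests which case holds.

**Test functions.** Let $\mathrm{He}_r$ be the monic Hermite polynomial of degree $r$ for the standard normal law, and let $z_r$ be its largest zero. Fix an accuracy $\Delta\in(0,1]$ and an integer $r\ge1$ such that

$$\delta:=\frac{\Delta}{1+\Delta/2},\qquad \theta:=1-\frac{M^2}{\delta z_{r+1}^2}>0.\tag{2.4}$$

Let $Q(t)=\prod_z(t-\sqrt\delta z)$, where the product runs over the $r-1$ zeros of $\mathrm{He}_{r+1}$ other than $\pm z_{r+1}$. Define

$$\rho(t)=Q(t)^2\int_0^{1/4}s^{r-1}e^{-st^2}\,ds,\qquad F(t)=(t^2-M^2)\rho(t),\qquad \psi(t)=2t\rho(t).$$

For $f\in\{F,\psi\}$ and $\lambda\in[0,1]$, put $f_\lambda(y)=\mathbb Ef(y+\mathrm i\sqrt\lambda\,g)$, where $g\sim N(0,1)$ and $\mathrm i^2=-1$. This complex-noise form of deconvolution is due to Stefanski (1989).

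**Search for the coefficients.** Let $L$ and $V$ be the bounds in Assumption 1 below, and let $\alpha\in(0,1)$. Set $D=p+q$ and

$$\ell=\log\frac{3D^2n^2}{\alpha},\quad A=3(36r)^r,\quad \gamma(v)=\frac\theta2\Big(\frac{rv}{6e^6}\Big)^r,\quad \eta=\frac{\sqrt{\ell/n}}{2AL\sqrt V}.$$

For each $u\in\mathcal U$ and each $\lambda\in\{1/n^2,2/n^2,\ldots,1\}$, make one pass through the data. Put $U_i=2L(W_i,-W_i)$, start from the uniform probability vector $\pi_1$ on its $2(D-1)$ coordinates, and compute

$$S_i=\lambda R_i+\pi_i^TU_i,\qquad \pi_{i+1}^{(l)}\propto\pi_i^{(l)}\exp\big\{-\mathrm{clip}\big(\eta\,\psi_\lambda(S_i)U_i^{(l)}\big)\big\},\tag{2.5}$$

where clip truncates to $[-1,1]$. *Accept* $\lambda$ if

$$\frac1n\sum_{i=1}^nF_\lambda(S_i)\le\frac{\gamma(\Delta)}2.$$

Let $\hat\lambda_u$ be the largest accepted value, or zero if there is none. Define $\hat\Lambda$ by substituting these values in (2.2).

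The update (2.5) is the exponential weights rule of Freund and Schapire (1997), which Klivans and Meka (2017) used to learn discrete graphical models. Here the criterion $F$ is not convex, and $\psi$ is not its derivative. An inequality relating the two functions takes the place of convexity. The total cost is $O(p^2Dn^3)$ operations, counting an evaluation of the explicit univariate functions $F_\lambda$ and $\psi_\lambda$ as one operation.

## 3. Theoretical Results

**Notation.** We write $Z_i=(Y_i,X_i)$ and $\mathbb E_{i-1}=\mathbb E(\cdot\mid\mathcal F_{i-1})$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix. The symbol $g$ always denotes a standard normal variable independent of everything else. A model has *edges of size at least $\kappa$* if every nonzero off-diagonal entry of $\Lambda$ has absolute value at least $\kappa$.

### 3.1. Preliminary results

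**Assumption 1.** *For some $L,V\ge1$, we have $\max_j\Lambda_{jj}\le1$,*

$$\max_j\big(\|\Lambda e_j\|_1+\|\Theta e_j\|_1\big)\le L,\qquad \frac1n\sum_{i=1}^n\max_l\mathbb E_{i-1}\big(Z_i^{(l)}\big)^2\le V\quad\text{almost surely}.$$

The first condition fixes the scale. For i.i.d. samples, the last condition only bounds the second moment of each observed variable. In particular, the covariates may be collinear or heavy-tailed.

**Lemma 1.** *Suppose Assumption 1 holds, and let $u\in\mathcal U$. Then (2.3) holds with $\|b_u\|_1\le L$, and with $\varepsilon_i\sim N(0,1)$ independent of $\mathcal G_i=\sigma(\mathcal F_{i-1},h_i,W_i)$. Moreover, $1/(4V)\le\lambda_u\le1$, and $W_i$ satisfies the same second-moment bound as $Z_i$. If $\lambda=c\lambda_u$ with $c\ge1$, then $\lambda R_i$ is normal given $\mathcal G_i$, with variance $\lambda+\tau^2$, where*

$$\tau^2=(c-1)\lambda\ge\lambda-\lambda_u.$$

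The next lemma collects the properties of the test functions. Part (b) replaces convexity. Part (c) holds for every mean, so no choice of coefficients can conceal a Gaussian factor.

**Lemma 2.** *Suppose (2.4) holds.*

*(a) For $f\in\{F,\psi\}$ and $\lambda\in[0,1]$, the function $f_\lambda$ is real, $|f_\lambda|\le A$, and $\mathbb Ef_\lambda(t+\sqrt\lambda g)=f(t)$.*

*(b) For all real $t$ and $t^*$, $\ \psi(t)(t-t^*)\ge F(t)-A(|t^*|-M)_+$.*

*(c) If $v\in[\Delta,1]$ and $T$ is normal with any mean and with variance at least $v$, then $\mathbb EF(T)\ge\gamma(v)$.*

*(d) For all real $t$, $\ F(t)\ge-(4r\Delta)^r$.*

### 3.2. Rate of convergence and graph recovery

**Theorem 1.** *Suppose Assumption 1 holds and $\|h_i\|_\infty\le M$ for all $i$. Let $\Delta$ and $r$ satisfy (2.4). There is an absolute constant $C_0$ such that, if*

$$n\ge\Big(\frac{C_0}{\Delta}\Big)^{2r}\frac{L^2V\ell}{\theta^2},\tag{3.1}$$

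*then $\|\hat\Lambda-\Lambda\|_\infty<\Delta$ with probability at least $1-\alpha$. In particular, if the edges have size at least $2\Delta$, thresholding $\hat\Lambda$ at $\Delta$ recovers the graph and the signs of its edges.*

Because $z_r\to\infty$, a suitable $r$ exists for every $M$ and $\Delta$. The hidden effects may therefore be much larger than the edges. The dependence on $L$ and $V$ in (3.1) does not worsen with $r$. We have not optimized $C_0$, which is large.

### 3.3. The optimal sample size

**Theorem 2.** *Let $L,V\ge2$ and $\kappa\in(0,1/4]$, and let $r\ge1$ satisfy $\kappa z_r^2\le2(1-\kappa)M^2$. Suppose that*

$$n\le\frac{\kappa^{-2r}\log p}{64}.$$

*Then, for every estimator, there is an i.i.d. model under which it recovers the graph with probability at most $e^{-\sqrt p/12}$. This model satisfies Assumption 1, and has $\|h\|_\infty\le M$, maximum degree at most one, and edges of size $\kappa$.*

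When $r\ge2$, the models in the proof have different graphs but identical second moments. Hence, once $\kappa\le2(1-\kappa)M^2$, no method whose large-sample limit is determined by second moments can be consistent on this class. The GCRF likelihood depends on the data only through second moments.

Let $n^*$ be the smallest sample size at which some estimator recovers the graph with probability at least $2/3$ in every model that satisfies Assumption 1, has $\|h_i\|_\infty\le M$, and has edges of size at least $\kappa$.

**Corollary 1.** *Fix $L,V\ge2$. Let $\kappa\to0$, with $p\ge1/\kappa$ and $\log(p+q)=O(\log p)$.*

*(i) If $2M^2/\kappa\to\omega\in(z_r^2,z_{r+1}^2)$, then $n^*\asymp\kappa^{-2r}\log p$. For $r=1$, the value $\omega=0$ is also allowed.*

*(ii) If $M^2/\kappa\to\infty$, then $n^*=\kappa^{-(1+o(1))M^2/\kappa}\log p$.*

*In both cases, the estimator of Section 2.3 attains the stated sample size.*

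The first regimes are as follows.

| Limit of $2M^2/\kappa$ | $[0,1)$ | $(1,3)$ | $(3,3+\sqrt6)$ | $(3+\sqrt6,5+\sqrt{10})$ |
|---|---|---|---|---|
| Order of $n^*/\log p$ | $\kappa^{-2}$ | $\kappa^{-4}$ | $\kappa^{-6}$ | $\kappa^{-8}$ |

Second moments cease to determine the graph after the first regime. Graph recovery nevertheless remains possible with a sample size polynomial in $1/\kappa$ whenever $M^2/\kappa$ stays bounded.

### 3.4. Recovery when only one hidden effect is bounded

Proposition 1 restricts only one coordinate of the hidden field. The next theorem is its finite-sample counterpart. The other coordinates may be Gaussian, and they are constrained only through Assumption 1.

**Theorem 3.** *Fix $j$ and $\kappa\in(0,1/4]$. Consider the models that satisfy Assumption 1 and have $|h_i^{(j)}|\le M$ for all $i$.*

*(i) There are an absolute constant $C_1$ and an estimator $\hat w$, computed in $O(Dn^3)$ operations, such that $\|\hat w-\Lambda e_j\|_\infty<\kappa/2$ with probability at least $1-\alpha$ whenever*

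$$n\ge\kappa^{-C_1(1+M^2/\kappa^2)}L^2V\ell.$$

*(ii) Let $p\ge25$ and $V\ge2$. Suppose an estimator recovers the neighbors of $j$ with probability at least $2/3$ in all such models with edges of size at least $\kappa$. Then*

$$n\ge\frac1{13}\exp\Big(\frac{M^2}{24\kappa^2}\Big)\log p.$$

For fixed $M>0$, leaving one endpoint unrestricted therefore changes the governing ratio from $M^2/\kappa$ to $M^2/\kappa^2$. The exponents in (i) and (ii) differ by a factor of order $\log(1/\kappa)$, and we have not closed this gap.

### 3.5. Faster rates for discrete hidden covariates

For fixed $M>0$, the sample size in Corollary 1 is exponential in $1/\kappa$. It becomes polynomial when the hidden effects take few values.

**Theorem 4.** *Consider i.i.d. models that satisfy Assumption 1, with $\|h\|_\infty\le M$ and $\max_l\mathbb E(Z^{(l)})^{4K}\le V^{2K}$. Suppose each pair $(h^{(j)},h^{(k)})$ takes at most $K$ values, where $K$ is known and the values are not.*

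*(i) There is an estimator $\tilde\Lambda$, computed from $p^2n$ linear programs of size $D^{O(K)}$, such that, with probability at least $1-\alpha$,*

$$\|\tilde\Lambda-\Lambda\|_\infty\le C_K(1+L+M)^2V\Big(\frac{\log(D/\alpha)}n\Big)^{1/(2K)}.$$

*Here $C_K$ depends only on $K$.*

*(ii) Let $p\ge25$, $V\ge4K$, and $0<\kappa\le\min\{1/4,M^2/(8K)\}$. Recovering the graph with probability at least $2/3$ in all such models with edges of size at least $\kappa$ requires $n\ge(4\kappa)^{-2K}(\log p)/13$.*

For example, suppose the hidden covariates are binary and each outcome depends directly on at most $s$ of them. Then we may take $K=4^s$, regardless of their total number and joint distribution.

## Supplementary Material

We use the following classical facts (Szegő (1975); Abramowitz and Stegun (1964), Chapter 22).

**(H1)** The zeros of $\mathrm{He}_{r+1}$ are real, simple, and symmetric about zero. They satisfy $r\le z_{r+1}^2\le4r$ and $z_r^2/r\to4$.

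**(H2)** If $P$ is monic of degree $r$ and $T$ is normal with variance $\sigma^2$, then $\mathbb EP(T)^2\ge r!\,\sigma^{2r}$.

**(H3)** The Gauss quadrature law $\nu_r$ is a symmetric probability law on the $r$ zeros of $\mathrm{He}_r$. Its first $2r-1$ moments equal those of $g$, and each of its even moments is at most that of $g$.

**(H4)** For $0\le a<1$, the density of $N(\sqrt a z,1-a)$ relative to $N(0,1)$ is $\sum_{k\ge0}a^{k/2}\mathrm{He}_k(z)\mathrm{He}_k(\cdot)/k!$ (Mehler's formula). Also, $\mathrm{He}_k(z)^2\le1.2\,k!\,e^{z^2/2}$ (Cramér's inequality).

### S1. Proof of Proposition 1

(i) Let $w=\Lambda e_j$ and $S=w^TY+(\Theta e_j)^TX$. In the first model, $S$ is $h^{(j)}$ plus an independent $N(0,\Lambda_{jj})$ variable. In the second model, $S$ has an independent normal summand of variance $w^T\Sigma'w$, where $\Sigma'=(\Lambda')^{-1}$. If this variance exceeded $\Lambda_{jj}$, dividing characteristic functions would show that $h^{(j)}$ has a Gaussian factor. Therefore

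$$0\le(w-\Lambda'e_j)^T\Sigma'(w-\Lambda'e_j)=w^T\Sigma'w-2\Lambda_{jj}+\Lambda'_{jj}\le\Lambda'_{jj}-\Lambda_{jj}.$$

Exchanging the two models gives $\Lambda_{jj}=\Lambda'_{jj}$. The display then forces $w=\Lambda'e_j$.

(ii) Choose $v$ supported on $\{j,k\}$ with $v^{(j)}v^{(k)}=t$. Put $s=v^T\Sigma v$ and $\mu=\Sigma(h-\Theta^TX)$. Keep $\Theta$, and define

$$\Lambda'=\Lambda+vv^T,\qquad h'=h+\big(v^T\mu+\sqrt{1+s}\,g\big)v.$$

Given $(X,h)$, the new outcome is normal. Its mean is $\Sigma'(\Lambda\mu+vv^T\mu)=\mu$. Its covariance is $\Sigma'+(1+s)\Sigma'vv^T\Sigma'$, which equals $\Sigma$ by the Sherman–Morrison formula. ∎

### S2. Proofs of the preliminary results

**Proof of Lemma 1.** Write $Y_i=\Sigma(h_i-\Theta^TX_i)+\xi_i$, where $\xi_i\sim N(0,\Sigma)$ is independent of $(\mathcal F_{i-1},X_i,h_i)$. Then

$$(\Lambda u)^TY_i+(\Theta u)^TX_i=u^Th_i+u^T\Lambda\xi_i.$$

The last term has variance $\lambda_u$, and its covariance with $w^T\xi_i$ is $u^Tw$. The outcome coordinates of $W_i$ have the form $w^TY_i$ with $w\perp u$. Hence $\varepsilon_i=u^T\Lambda\xi_i/\sqrt{\lambda_u}$ is independent of $\mathcal G_i$.

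Note that $R_i=u^TY_i/\|u\|_2^2$. When the left side is expressed in terms of $(R_i,W_i)$, the coefficient of $R_i$ is therefore $\lambda_u$. If $u=(e_j\pm e_k)/2$, the coefficient of $(Y^{(j)}\mp Y^{(k)})/2$ is $(\Lambda u)^{(j)}\mp(\Lambda u)^{(k)}$. The other coefficients are unchanged. Since $\|u\|_1=1$, we get $\|b_u\|_1\le\|\Lambda u\|_1+\|\Theta u\|_1\le L$ and $\lambda_u\le\|\Lambda\|_\infty\le1$.

The moment bound for $W_i$ follows from convexity. Finally, $\mathrm{Var}(R_i\mid\mathcal G_i)=1/\lambda_u$. This gives $1/\lambda_u\le n^{-1}\sum_i\mathbb E_{i-1}R_i^2\le4V$, and shows that $\lambda R_i$ has conditional variance $c\lambda$. ∎

**Proof of Lemma 2.** Let $J(t)=\int_0^{1/4}s^{r-1}e^{-st^2}ds$. By (H1) and (2.4), $M$ and all roots of $Q$ have absolute value at most $2\sqrt{r\delta}\le2\sqrt r$.

(a) The functions $F$ and $\psi$ are entire. For real $y$ and $y'$, let $B=|y|+|y'|+2\sqrt r\ge2$. Both functions satisfy $|f(y+\mathrm iy')|\le B^{2r}J(y)e^{y'^2/4}$. Since $J(y)\le1$ and $y^{2r}J(y)\le(r-1)!$,

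$$|f(y+\mathrm iy')|\le9^r\{(4r)^r+y'^{2r}\}e^{y'^2/4}.$$

We have $\mathbb Ee^{g^2/4}=\sqrt2$ and $\mathbb Eg^{2r}e^{g^2/4}=\sqrt2\,2^r(2r-1)!!\le\sqrt2(4r)^r$. Thus $\mathbb E|f(y+\mathrm i\sqrt\lambda g)|\le A$ for all $y$. The symmetry of $g$ makes $f_\lambda$ real.

For an independent copy $g'$ of $g$, Fubini's theorem gives

$$\mathbb Ef_\lambda(t+\sqrt\lambda g')=\mathbb Ef\{t+\sqrt\lambda(g'+\mathrm ig)\}.$$

This equals $f(t)$, by rotation invariance and the mean value property.

(b) Let $t^\circ$ be the point of $[-M,M]$ closest to $t^*$. Then $2t(t-t^\circ)\ge t^2-(t^\circ)^2\ge t^2-M^2$. Multiply by $\rho(t)\ge0$, and use $|\psi(t)(t^\circ-t^*)|\le A(|t^*|-M)_+$.

(c) Put $z=z_{r+1}$ and $P(t)=(t^2-\delta z^2)Q(t)^2$. We first show that

$$\mathbb EP(T)\ge0\quad\text{for every normal }T\text{ with variance at least }\delta.\tag{S.1}$$

By conditioning, it suffices to take $T\sim N(a,\delta)$. Let $T_0\sim N(0,\delta)$. The polynomial $(t^2-\delta z^2)Q(t)$ is a multiple of $\mathrm{He}_{r+1}(t/\sqrt\delta)$, so orthogonality gives $\mathbb EP(T_0)=0$. Because $P$ is even,

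$$\mathbb EP(T)=e^{-a^2/(2\delta)}\,\mathbb E\Big[P(T_0)\Big\{\cosh\frac{aT_0}{\delta}-\cosh\frac{az}{\sqrt\delta}\Big\}\Big].$$

Both factors in the expectation are nonnegative when $T_0^2\ge\delta z^2$, and both are nonpositive otherwise. This proves (S.1). Since $M^2=(1-\theta)\delta z^2$, it follows that

$$\mathbb E[(T^2-M^2)Q(T)^2]\ge\theta\,\mathbb E[T^2Q(T)^2]\tag{S.2}$$

for the same class of variables $T$.

To prove (c), we may again condition and take $T\sim N(a,v)$. For $s\in[0,1/4]$, multiplying the density of $T$ by $e^{-st^2}$ gives $c_s$ times a normal density, where

$$c_s=(1+2sv)^{-1/2}e^{-sa^2/(1+2sv)}.$$

The new variance is $v/(1+2sv)\ge\max(\delta,2v/3)$. Applying (S.2) for each $s$ and integrating, we obtain

$$\mathbb EF(T)\ge\theta\,\mathbb E[T^2\rho(T)].$$

Suppose $|a|\le4\sqrt r$. Then $c_s\ge e^{-4r}/2$. Applying (H2) to the monic polynomial $tQ(t)$ gives

$$\mathbb E[T^2\rho(T)]\ge\frac{e^{-4r}}2\,r!\Big(\frac{2v}3\Big)^r\frac{4^{-r}}r=\frac{(r-1)!}2\Big(\frac v{6e^4}\Big)^r.\tag{S.3}$$

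Suppose instead that $|a|>4\sqrt r$. Then $|T|\ge4\sqrt r$ with probability at least $1/2$. On that event, $T^2Q(T)^2\ge(T/2)^{2r}$. Restricting the integral defining $J(T)$ to $s\le r/T^2$ gives $J(T)\ge e^{-r}r^{r-1}T^{-2r}$. Thus $\mathbb E[T^2\rho(T)]\ge(4e)^{-r}r^{r-1}/2$, which is at least the right side of (S.3). Part (c) now follows from $(r-1)!\ge(r/e^2)^r$.

(d) The function $F$ can be negative only on $[-M,M]$. There, each of its $2r$ linear factors is at most $4\sqrt{r\delta}$ in absolute value, and $J\le4^{-r}$. ∎

We also need a form of the exponential weights bound that uses only second moments.

**Lemma 3.** *Let $y_1,\ldots,y_n\in\mathbb R^N$ be adapted to $(\mathcal F_i)$. Put $G_i^2=\max_l\mathbb E_{i-1}(y_i^{(l)})^2$, and suppose $\sum_iG_i^2\le nG^2$ almost surely. Let $\ell\ge\log N$, $\eta=\sqrt{\ell/n}/G$, and $a_i=\mathrm{clip}(\eta y_i)$. Let $\pi_1$ be uniform, and let $\pi_{i+1}^{(l)}\propto\pi_i^{(l)}\exp(-a_i^{(l)})$. For each fixed probability vector $\pi^*$, with probability at least $1-e^{-\ell}$,*

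$$\frac1n\sum_i\mathbb E_{i-1}\big[(\pi_i-\pi^*)^Ty_i\big]\le10G\sqrt{\ell/n}.$$

**Proof.** Let $d_i=(\pi_i-\pi^*)^Ta_i-\pi_i^Ta_i^2$, with squares taken coordinatewise. Because $e^{-x}\le1-x+x^2$ on $[-1,1]$,

$$-\log N-\sum_i\pi^{*T}a_i\le\log\Big(\frac1N\sum_le^{-\sum_ia_i^{(l)}}\Big)\le\sum_i\big(-\pi_i^Ta_i+\pi_i^Ta_i^2\big).$$

Thus $\sum_id_i\le\log N$.

Next, $|d_i|\le2\pi_i^T|a_i|+\pi^{*T}|a_i|\le3$, and so $\mathbb E_{i-1}d_i^2\le9\eta^2G_i^2$. The same elementary inequality shows that

$$\exp\Big[\sum_{i\le m}\Big\{\frac{\mathbb E_{i-1}d_i-d_i}3-\eta^2G_i^2\Big\}\Big],\qquad m=0,\ldots,n,$$

is a supermartingale. Note that $n\eta^2G^2=\ell$. By Markov's inequality, $\sum_i\mathbb E_{i-1}d_i\le\log N+6\ell\le7\ell$ with probability at least $1-e^{-\ell}$.

Finally, $|x-\mathrm{clip}(x)|\le x^2$ gives

$$\eta\,\mathbb E_{i-1}[(\pi_i-\pi^*)^Ty_i]\le\mathbb E_{i-1}d_i+3\eta^2G_i^2.$$

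On the above event, the right sides sum to at most $10\ell$. Divide by $n\eta$. ∎

### S3. Proof of Theorem 1

We have $A/\gamma(\Delta)=6\theta^{-1}(216e^6/\Delta)^r$. For a sufficiently large $C_0$, condition (3.1) therefore implies

$$n\ge\max(r,4V),\qquad 25AL\sqrt{V\ell/n}<\gamma(\Delta)/2.\tag{S.4}$$

By Lemma 2(a) and the Azuma–Hoeffding inequality, outside an event of probability at most $2p^2n^2e^{-\ell}$, every pass through the data satisfies

$$\Big|\frac1n\sum_i\{F_\lambda(S_i)-\mathbb E_{i-1}F_\lambda(S_i)\}\Big|\le A\sqrt{2\ell/n}<\frac{\gamma(\Delta)}2.\tag{S.5}$$

Fix $u$ and a grid value $\lambda=c\lambda_u$ with $c\ge1$. With $\tau$ as in Lemma 1, define

$$T_i=c\,u^Th_i-c\,b_u^TW_i+\pi_i^TU_i+\tau g.$$

The vector $\pi_i$ is $\mathcal F_{i-1}$-measurable. Lemmas 1 and 2(a) thus give

$$\mathbb E[f_\lambda(S_i)\mid\mathcal G_i]=\mathbb E[f(T_i)\mid\mathcal G_i],\qquad f\in\{F,\psi\}.\tag{S.6}$$

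*Step 1: Large values are rejected.* If $\lambda\ge\lambda_u+\Delta$, then $\tau^2\ge\Delta$. By (S.6) and Lemma 2(c), $\mathbb E_{i-1}F_\lambda(S_i)\ge\gamma(\Delta)$ for every $i$. By (S.5), $\lambda$ is rejected.

*Step 2: The smallest grid value $\lambda\ge\lambda_u$ is accepted.* Since $\lambda_u\ge1/(4V)\ge1/n$, we have $c-1\le1/n$ and $\tau^2\le1/n$. Because $\|cb_u\|_1\le2L$, there is a fixed probability vector $\pi^*$ with $\pi^{*T}U_i=cb_u^TW_i$ for all $i$.

Let $T_i^*=c\,u^Th_i+\tau g$. Then $T_i-T_i^*=(\pi_i-\pi^*)^TU_i$, which is $\mathcal G_i$-measurable. Since $|u^Th_i|\le M\le2\sqrt n$,

$$\mathbb E[(|T_i^*|-M)_+\mid\mathcal G_i]\le(c-1)M+\tau\le3/\sqrt n.$$

Put $y_i=\psi_\lambda(S_i)U_i$. Lemma 2(b) and (S.6) yield

$$\mathbb E_{i-1}F_\lambda(S_i)\le\mathbb E_{i-1}\big[(\pi_i-\pi^*)^Ty_i\big]+3A/\sqrt n.$$

Lemma 3 applies with $G=2AL\sqrt V$. Together with (S.5), it shows that, outside a further event of probability at most $e^{-\ell}$,

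$$\frac1n\sum_iF_\lambda(S_i)\le20AL\sqrt{\frac{V\ell}n}+\frac{3A}{\sqrt n}+A\sqrt{\frac{2\ell}n}\le25AL\sqrt{\frac{V\ell}n}.$$

By (S.4), $\lambda$ is accepted.

The total failure probability is at most $(2p^2n^2+p^2)e^{-\ell}\le\alpha$. Otherwise, $0\le\hat\lambda_u-\lambda_u<\Delta$ for every $u$. The difference of two numbers in $[0,\Delta)$ has absolute value less than $\Delta$, so (2.2) completes the proof. ∎

For a given $u$, this proof uses the bound on the hidden field only through $|u^Th_i|\le M$.

### S4. Proofs of Theorem 2 and Corollary 1

In all lower bounds, the samples are i.i.d., $\Theta=0$, and $X$ is an independent standard normal vector. The next lemma hides a rank-one change of the precision matrix. Its scalar $\chi^2$ calculation follows Wu and Verdú (2010).

**Lemma 4.** *Let $\Lambda_0$ be positive definite, and let $v\ne0$ satisfy $s:=v^T\Lambda_0^{-1}v\le1$. Let $P$ be the law of $Y$ when*

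$$\Lambda=\Lambda_0+vv^T,\qquad h=\sqrt{1+s}\,\zeta v,\qquad\zeta\sim\nu_r.$$

*With $a=s/(1+s)$, we have $\chi^2\{P\,\|\,N(0,\Lambda_0^{-1})\}\le5a^{2r}$. Each even moment of each coordinate under $P$ is at most its value under $N(0,\Lambda_0^{-1})$. If $r\ge2$, the two laws have the same second moments.*

**Proof.** The component of $\Lambda_0^{1/2}Y$ along $\Lambda_0^{-1/2}v$ is distributed as $\sqrt a\zeta+\sqrt{1-a}\,g$. The orthogonal components are independent standard normal variables. By (H3), $\mathbb E\,\mathrm{He}_k(\zeta)=0$ for $1\le k<2r$, and $\mathbb Ee^{\zeta^2/4}\le\sqrt2$. By (H4), and because $a\le1/2$,

$$\chi^2=\sum_{k\ge2r}a^k\frac{\{\mathbb E\,\mathrm{He}_k(\zeta)\}^2}{k!}\le\frac{2.4\,a^{2r}}{1-a}\le5a^{2r}.$$

The vector $Y$ is a fixed vector times $\zeta$, plus an independent centered normal vector. Replacing $\zeta$ by a standard normal variable gives the law $N(0,\Lambda_0^{-1})$. The moment statements therefore follow from (H3). ∎

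**Proof of Theorem 2.** In $\mathbb R^2$, let $e_\pm=(1,\pm1)^T/\sqrt2$ and $\Lambda_0=I-\kappa e_-e_-^T$. Apply Lemma 4 with $v=\sqrt\kappa e_-$ and with $v=\sqrt\kappa e_+$, and call the resulting laws $P_0$ and $P_1$.

The first has conditional precision matrix $I$. The second has unit diagonal and off-diagonal entry $\kappa$. In both cases $s\le\kappa/(1-\kappa)$, so $a\le\kappa$ and

$$\|h\|_\infty^2\le\frac{\kappa z_r^2}{2(1-\kappa)}\le M^2.$$

The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ is at most the $\chi^2$ divergence. By the triangle inequality, it is at most $20\kappa^{2r}$ between $P_0$ and $P_1$. Since $\kappa^{2r}\le1/16$, the affinity satisfies

$$\int\sqrt{dP_0\,dP_1}\ge1-10\kappa^{2r}\ge e^{-16\kappa^{2r}}.$$

The average error of a test is at least one quarter of the squared affinity (Tsybakov (2009), Chapter 2). With $n$ samples, it is therefore at least $e^{-32n\kappa^{2r}}/4\ge1/(4\sqrt p)$.

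Divide the outcomes into $\lfloor p/2\rfloor$ independent pairs, with a standard normal coordinate left over if $p$ is odd. Assign $P_0$ or $P_1$ to each pair by independent fair coins. Every resulting model has the properties stated in the theorem. The posterior of the coins factorizes, so the average probability of recovering all of them is at most

$$\Big(1-\frac1{4\sqrt p}\Big)^{\lfloor p/2\rfloor}\le e^{-\sqrt p/12}.$$

Some model has success probability no larger than this average. ∎

**Proof of Corollary 1.** Take $\Delta=\kappa/2$ and $\alpha=1/3$, so that

$$\theta=1-\frac{(1+\kappa/4)\,2M^2}{\kappa z_{r+1}^2}.$$

Write $B=(C_0/\Delta)^{2r}L^2V/\theta^2$. Condition (3.1) holds for some $n=O\{B\log(BD)\}$.

In case (i), $\theta$ is eventually bounded away from zero. Hence $B\asymp\kappa^{-2r}$ and $\log(BD)=O(\log p)$. Theorem 2 eventually applies with the same $r$, and $e^{-\sqrt p/12}<2/3$ for $p\ge25$.

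In case (ii), fix $\epsilon\in(0,1)$ and use $z_r^2/r\to4$. For $r=\lceil(1+\epsilon)M^2/(2\kappa)\rceil$, we have $\theta\to\epsilon/(1+\epsilon)$. Hence $n^*\le\kappa^{-(1+\epsilon+o(1))M^2/\kappa}\log p$. For $r=\lfloor(1-\epsilon)M^2/(2\kappa)\rfloor$, Theorem 2 eventually applies, and gives $n^*\ge\kappa^{-(1-\epsilon+o(1))M^2/\kappa}\log p$. Let $\epsilon\to0$. ∎

### S5. Proof of Theorem 3

(i) Set $\Delta=10^{-6}\kappa^2$ and $r=\max\{1,\lceil3M^2/\Delta\rceil\}$. By (H1) and $\delta\ge2\Delta/3$, we have $\theta\ge1/2$. For a sufficiently large $C_1$, condition (3.1) holds.

Run the procedure for $u=e_j$ only. In each pass, let $w_i$ be the coefficient vector of $Y_i$ in $S_i$. It is $\mathcal F_{i-1}$-measurable, and $w_i^{(j)}=\lambda$. Define $\hat w$ as the coordinatewise median of $w_1,\ldots,w_n$ in the pass with $\lambda=\hat\lambda_u$, or as zero if no value is accepted. By Section S3, with probability at least $1-\alpha$, the bound (S.5) holds for all passes and $\hat\lambda_u\ge\Lambda_{jj}$.

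Consider any pass with $\lambda\ge\Lambda_{jj}$. Given $(\mathcal F_{i-1},X_i,h_i)$, the variable $S_i$ is normal with variance $\lambda+\tau_i^2$, where

$$\tau_i^2=w_i^T\Sigma w_i-\lambda=(w_i-\Lambda e_j)^T\Sigma(w_i-\Lambda e_j)+\lambda-\Lambda_{jj}\ge\|w_i-\Lambda e_j\|_\infty^2.$$

The last step uses $(e_k^Tx)^2\le\Lambda_{kk}\,x^T\Sigma x$.

Let $v=\kappa^2/4$, and let $\phi$ be the fraction of indices with $\tau_i^2\ge v$. If the pass is accepted, parts (a), (c), and (d) of Lemma 2, together with (S.5), give

$$\phi\,\gamma(v)-(4r\Delta)^r\le\frac1n\sum_i\mathbb E_{i-1}F_\lambda(S_i)\le\gamma(\Delta)\le(4r\Delta)^r.$$

Therefore $\phi\le8(24e^6\Delta/v)^r<1/2$. More than half of the vectors $w_i$ satisfy $\|w_i-\Lambda e_j\|_\infty<\kappa/2$, and so does their coordinatewise median.

(ii) We use Fano's inequality in the following form. Suppose each of $m$ laws has Kullback–Leibler divergence at most $\beta$ from a common reference law. Then the average probability of identifying the law from $n$ samples is at most $(n\beta+\log2)/\log m$.

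The Kullback–Leibler divergence is at most the $\chi^2$ divergence. Take $p-1\ge24$ models from Lemma 4 with a common $\Lambda_0$ and with $a\le\bar a$. Identifying the model with probability at least $2/3$ requires

$$n\ge\frac{\frac23\log(p-1)-\log2}{5\bar a^{2r}}\ge\frac{\bar a^{-2r}\log p}{13}.\tag{S.7}$$

Let $\Lambda_0=I/2$ and $v=2\kappa e_j+e_k/2$, for $k\ne j$. Then $s=8\kappa^2+1/2\le1$, so we may take $\bar a=1/2$. The only edge is $\{j,k\}$, and it has size $\kappa$. Assumption 1 holds with $L=1$ and $V=2$.

By (H1), $(h^{(j)})^2\le32\kappa^2(r-1)$. This is at most $M^2$ for $r=1+\lfloor M^2/(32\kappa^2)\rfloor$. Since $4^r\ge\exp\{M^2/(24\kappa^2)\}$, the result follows from (S.7). ∎

### S6. Proof of Theorem 4

(i) We use a conditional version of the moment matrices of Lindsay (1989). Constants $C_K$ may change from line to line. The estimator has entries in $[-1,1]$, so we may assume $n\ge C_K\log(D/\alpha)$. Otherwise the claimed bound is trivial.

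Fix $u\in\mathcal U$. Index the rows and columns of a matrix $H(\lambda)$ by the monomials $t^mw^\beta$ of total degree at most $K$ in $(t,w)\in\mathbb R\times\mathbb R^{D-1}$. Define

$$H(\lambda)_{(m,\beta),(m',\beta')}=\mathbb E\big[(\lambda R+\mathrm i\sqrt\lambda g)^{m+m'}W^{\beta+\beta'}\big].$$

After integration over $g$, each entry is a real polynomial in $\lambda$. Its coefficients are fixed multiples of moments of $(R,W)$ of degree at most $2K$.

By Hölder's inequality, each of the corresponding monomials has second moment at most $(4V)^{2K}$. For $\alpha'\le1/2$, the median-of-means estimator of a mean with variance $\sigma^2$ has error at most $C\sigma\sqrt{\log(1/\alpha')/n}$ with probability at least $1-\alpha'$, provided $n\ge C\log(1/\alpha')$ (Lugosi and Mendelson (2019)). Apply it to all these moments, of which there are at most $p^2(D+1)^{2K}$ over all $u$. With probability at least $1-\alpha$, the plug-in matrices satisfy

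$$\|\hat H(\lambda)-H(\lambda')\|_\infty\le\epsilon:=C_KV^K\sqrt{\log(D/\alpha)/n}\tag{S.8}$$

for all $u$ and all $\lambda,\lambda'\in[0,1]$ with $|\lambda-\lambda'|\le1/n$.

Let $B=(1+L+M)^K$. Accept $\lambda\in\{1/n,2/n,\ldots,1\}$ if some vector $x$, whose entry for the monomial $t^K$ equals one, satisfies

$$\|x\|_1\le B,\qquad\|\hat H(\lambda)x\|_\infty\le B\epsilon.$$

This is a linear feasibility problem. Let $\tilde\lambda_u$ be the largest accepted value, or zero if there is none, and define $\tilde\Lambda$ by (2.2).

For $\lambda=c\lambda_u$ with $c\ge1$, put $T=c(u^Th-b_u^TW)+\tau g$. By Lemma 1 and the mean value property for polynomials, $H(\lambda)$ is the matrix of second moments of the monomials evaluated at $(T,W)$.

Let $c_1,\ldots,c_K\in[-M,M]$ list the values of $u^Th$, with repetitions if necessary. At $\lambda=\lambda_u$, the polynomial

$$\prod_{l=1}^K(t+b_u^Tw-c_l)$$

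vanishes almost surely at $(T,W)$. Its coefficient vector $x^*$ therefore satisfies $H(\lambda_u)x^*=0$, and $\|x^*\|_1\le B$. By (S.8), the smallest grid value that is at least $\lambda_u$ is accepted.

Conversely, suppose $\lambda\ge\lambda_u$ is accepted with a vector $x$. The polynomial with coefficients $x$ is monic of degree $K$ in $t$ for every $w$. Apply (H2) conditionally on $(h,W)$, and then use (S.8). This gives

$$K!\,(\lambda-\lambda_u)^K\le K!\,\tau^{2K}\le x^TH(\lambda)x\le2B^2\epsilon.$$

Hence $0\le\tilde\lambda_u-\lambda_u\le(2B^2\epsilon)^{1/K}$ for every $u$, which proves (i).

(ii) Apply Lemma 4 with $r=K$, $\Lambda_0=I/2$, and $v=\sqrt\kappa(e_1+e_k)$, for $k=2,\ldots,p$. Then $a\le s=4\kappa\le1$. The only edge is $\{1,k\}$, and it has size $\kappa$.

The vector $h$ takes $K$ values, and $\|h\|_\infty^2\le8K\kappa\le M^2$. The columns of $\Lambda$ have $\ell_1$-norm at most one. Moreover,

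$$\mathbb E(Z^{(l)})^{4K}\le2^{2K}(4K-1)!!\le(4K)^{2K}.$$

All $p-1$ models thus belong to the stated class, and (S.7) with $\bar a=4\kappa$ proves (ii). ∎
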